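\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Escape driven by fast colored noise: the boundary shift without a half-range expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle driven by fast additive Ornstein--Uhlenbeck noise escapes over a
threshold much as a particle driven by white noise escapes over a slightly more
distant one. Schuecker, Diesmann, and Helias derived this reduction for
time-dependent systems with reset by matched asymptotics, taking the boundary
layer from a half-range expansion. We give a direct proof that needs neither.
The shift is set by the mean velocity at escape, which we compute by rotating
closed paths of the noise and evaluating Gaussian integrals. For smooth
observables the error is at most of the order of the correlation time. The drift
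is smooth, grows polynomially, and pushes toward infinity at most linearly. The
comparison holds on finite time intervals if the initial noise is centered and
independent of the initial position, and the latter is not concentrated at
threshold. It also holds in stationary states of confining systems.
\end{abstract}
\maketitle

\section{Introduction}

Since Kramers \cite{Kramers}, activated escape has been described by a
Fokker--Planck equation (FPE) with an absorbing boundary. For an overdamped
particle and white noise the problem is one-dimensional. Once the noise has a
correlation time, as does the synaptic input to a neuron, it becomes a second
coordinate, and the boundary condition constrains only half of its range.

For fast noise the difficulty is confined to a thin layer at the threshold. This
layer poses the Milne problem of the Klein--Kramers equation, which Burschka and
Titulaer \cite{BT} treated numerically and Marshall and Watson \cite{MW} solved
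analytically. Beals and Protopopescu \cite{BP} proved the underlying half-range
completeness. Doering, Hagan, and Levermore \cite{DHL} and K{\l}osek and Hagan
\cite{KH} used half-range expansions to obtain mean exit times, and Fourcaud and
Brunel \cite{FB} applied the method to neurons. If $k^2$ is the ratio of the
correlation time to the time scale of the particle, the leading correction is a
displacement of the boundary by $k\alpha/2$, where
$\alpha=\sqrt2\,|\zeta(\frac12)|$. Schuecker, Diesmann, and Helias \cite{SDH}
found that this displacement, applied to threshold and reset, also describes
time-dependent problems. They match formal inner and outer expansions and quote
the inner solution, including $\alpha$, from Ref.~\cite{KH}.

We prove their result without solving for the layer. Only one number is needed,
the mean velocity with which a particle coming from far away hits the threshold.
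The plan follows the corrected diffusion approximations of Siegmund
\cite{Siegmund}, Gobet and Menozzi \cite{GM}, and Keener \cite{Keener}, in which
the mean overshoot of a discrete-time process displaces the boundary (see also
Ref.~\cite{Mannella}). In the bulk we use a perturbed test function \cite{PSV}.
The number is computed by the cyclic argument behind Kac's formula for the
expected maximum of a random walk \cite{Kac,Takacs}, applied to the loop measure
of a diffusion \cite{Lupu}. The link between expected maxima and extrapolation
lengths is known for random walks \cite{MCZ}, and cutting paths at the zeros of
the velocity is standard in persistence problems \cite{BBT}. To our knowledge,
their combination into an elementary computation of $\alpha$ is new.

Section~\ref{sec:reduction} gives the assumptions and the proof, and ends with the
precise statement: smooth observables of the colored-noise system agree, up to
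$O(k^2)$, with those of the white-noise system with displaced boundaries. We
show this for smooth drifts under growth conditions, both on finite time
intervals from suitably prepared initial states and in stationary states of
confining systems. Testing against smooth functions is the meaning we give to the
formal statement of Ref.~\cite{SDH}, which likewise resolves neither the layer
nor high frequencies. Section~\ref{sec:lif} specializes to the leaky
integrate-and-fire (LIF) neuron. Routine moment and regularity bounds are in the
appendices.

\section{Reduction from colored to white noise}\label{sec:reduction}

For $0\le s\le T$ and a standard Brownian motion $W$, let
\begin{equation}
dy=\Big(f(y,s)+\frac zk\Big)ds,\qquad
dz=-\frac{z}{k^2}\,ds+\frac{\eta(s)}{k}\,dW .
\label{eq:model}
\end{equation}
The main text of Ref.~\cite{SDH} has $\eta=1$, and its Appendix~B adds the
modulation $\eta(s)>0$. When $y$ reaches $\theta$ it is set to $R<\theta$, and $z$
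is kept. The escape times in $[0,T]$ are $s_1<\dots<s_N$. Pure absorption is
included by omitting all terms evaluated at $R$ and letting all functions of $y$
vanish after $s_1$. We write $P$ for the law of $y_s$ and
$\nu=\E\sum_i\delta_{s_i}$ for the escape rate.

We make the following assumptions throughout.
\begin{itemize}
\item The drift $f$ is smooth. For $y\le\theta+1$, uniformly in $s$, it satisfies
$f\ge-C(1+|y|)$, and $f$ and each of its derivatives are bounded by polynomials
in $|y|$. This includes the quadratic and quartic potentials of Ref.~\cite{SDH}.
\item The amplitude $\eta$ is smooth, and $\eta$, $1/\eta$, and each derivative of
$\eta$ are bounded.
\item The initial state is independent of $W$, with $y_0<\theta$ and
$\E e^{\delta(|y_0|+z_0^2)}\le C$ for some $\delta>0$.
\end{itemize}
All constants are independent of $k$, which is taken small. They may depend on
$T$, the model, and the bounds on the test functions. By
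Appendix~\ref{app:cutoff}, $y_s$, $z_s$, and $N$ have bounded moments of all
orders. We call the initial state \emph{prepared} if in addition $y_0$ and $z_0$
are independent, $\E z_0=0$, and $\Prob(y_0>\theta-x)\le Cx$ for $x>0$. The last
condition holds for a fixed starting point and for a bounded initial density.

The white-noise system is $dy=f\,ds+\eta\,dW$, with backward operator
$\A=\partial_s+f\partial_y+\frac12\eta^2\partial_y^2$ and with threshold and reset at
\begin{equation}
\tilde\theta(s)=\theta+k\ell\,\eta(s),\qquad \tilde R(s)=R+k\ell\,\eta(s).
\label{eq:shift}
\end{equation}
The reason to expect such a shift is that $d(y+kz)=f\,ds+\eta\,dW$ between
escapes. The point $y+kz$ is thus driven by white noise, and it stands at
$\theta+kz$ when $y$ escapes. We first reduce the comparison to an estimate on the
escape velocity. We then show that this estimate holds for a universal constant
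$\ell\ge0$, and finally that $\ell=\alpha/2$.

\subsection{Bulk}\label{sub:bulk}

Let $u(y,s)$ be smooth for $y\le\tilde\theta(s)$, with $u$ and each derivative
bounded by a polynomial in $|y|$, uniformly in $k$. Suppose that $g_0=u(\cdot,T)$
has compact support in $(-\infty,\theta)\setminus\{R\}$, and that either $u$
vanishes near $s=0$ or the initial state is prepared. Take the cubic Taylor
polynomial of $u(y+kz,s)$ with one extra term,
\[
\Phi=u+kz\,u_y+\tfrac12k^2z^2u_{yy}+\tfrac16k^3z^3u_{yyy}+k^3z\,\A(u_y).
\]
The backward operator of \eqref{eq:model} is
$\partial_s+f\partial_y+k^{-1}z\partial_y+k^{-2}\mathcal L$, where
$\mathcal L=\frac12\eta^2\partial_z^2-z\partial_z$ satisfies
\[
\mathcal Lz=-z,\qquad \mathcal Lz^2=\eta^2-2z^2,\qquad \mathcal Lz^3=3\eta^2z-3z^3 .
\]
When the operator acts on $\Phi$, the terms of order $k^{-1}$ and $k$ cancel. What
remains is $\A u$ plus $k^2$ times a function of polynomial growth in $(y,z)$.

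At $s=0$ the hypothesis gives $\E\Phi=\E u(y_0,0)+O(k^2)$. At $s=T$ we have
$\E\Phi=\E g_0(y_T)+O(k^2)$, because $\E z_Tg_0'(y_T)=O(k)$. Indeed, the process
$e^{(s-T)/k^2}zg_0'(y)$ does not jump at escapes, and its drift
$e^{(s-T)/k^2}zg_0''(y)(f+z/k)$ has an expected integral of order $k$.

Define the scaled velocity at the $i$th escape by
$v_i=[z_{s_i}+kf(\theta,s_i)]/\eta(s_i)$. By Taylor's formula, the jump of $\Phi$
at this escape is
\[
u(\tilde R,s_i)-u(\tilde\theta,s_i)+k\,\varphi(s_i)(v_i-\ell)+O\big(k^2(1+|v_i|^3)\big),
\]
where $\varphi(s)=\eta(s)[u_y(R,s)-u_y(\theta,s)]$ is Lipschitz and
$\varphi(T)=0$. It\^o's formula therefore yields
\begin{equation}
\E\Big[u(y_0,0)-g_0(y_T)+\int_0^T\!\A u(y_s,s)\,ds
+\sum_i\big(u(\tilde R,s_i)-u(\tilde\theta,s_i)\big)\Big]=O(k^2),
\label{eq:key}
\end{equation}
as soon as we know that
\begin{equation}
\E\sum_i|v_i|^3=O(1),\qquad \E\sum_i\varphi(s_i)(v_i-\ell)=O(k).
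\label{eq:goal}
\end{equation}

\subsection{Boundary layer}\label{sub:layer}

Introduce the fast time $t=s/k^2$ and the coordinates
\[
r=\frac{\theta-y}{k\eta},\qquad v=\frac z\eta+kF,\qquad
F=\frac f\eta+\frac{(\theta-y)\eta'}{\eta^2}.
\]
At the $i$th escape $v=v_i$. Between escapes, \eqref{eq:model} becomes
\begin{equation}
dr=-v\,dt,\qquad dv=(\beta-v)\,dt+dB,
\label{eq:layer}
\end{equation}
with a standard Brownian motion $B$ and
\begin{equation}
\beta=kF+k^2z\,(F_y-\eta'/\eta^2)+k^3(F_s+fF_y).
\label{eq:beta}
\end{equation}
We study \eqref{eq:layer} for any small adapted $\beta$, starting from a given
point $(r_0,v_0)$. Let $\tau$ be the first time at which $r=0$, and assume it
finite. For constant $\beta\ge0$ this is automatic, since
$r_t=r_0+v_t-v_0-\beta t-B_t$ and $v_t=o(\sqrt t)$. We write
$Y_t=\int_0^tv\,dt'$ for the displacement.

\emph{Time spent in the layer.} Let $w=e^{-cr}\cosh(pv)$ with $0<c\le\frac12$ and
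$p\in\{1,2\}$, and suppose $|\beta|\le c/4$. The drift of $w$ is
\[
\big[cv+p(\beta-v)\tanh(pv)+\tfrac12p^2\big]w,
\]
and the bracket tends to $-\infty$ as $|v|\to\infty$. Since $d(v-r)=\beta\,dt+dB$,
the drift of $e^{c(v-r)}$ is at least $\frac14c^2e^{c(v-r)}$. For a large constant
$C_0$, the function $\Psi=w-C_0e^{c(v-r)}$ therefore has drift at most $-w$. It
also satisfies $w/2-C\le\Psi\le w$ for $r\ge0$. Optional stopping and Fatou's
lemma give $\frac12\E w_\tau+\E\int_0^\tau w\,dt\le w_0+C$. As the drift of $w$ is
at most $Cw$, we also have $\E[w_n;n<\tau]\le C\,\E[w_t;t<\tau]$ for
$n-1\le t\le n$. Hence
\begin{equation}
\E\cosh(pv_\tau)\le2w_0+C,\qquad \sum_{n\ge0}\E[w_n;n<\tau]\le C(1+w_0).
\label{eq:lyap}
\end{equation}

\emph{Loss of memory.} Set $\beta=0$ and let $\Pi_a(v,\cdot)$ be the law of
$v_\tau$ for the starting point $(a,v)$. The strong Markov property gives
$\Pi_{a+b}=\Pi_a\Pi_b$. We use Harris' theorem in the following form \cite{HM}.
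Let a Markov kernel $\Pi$ satisfy $\Pi V\le V/2+K$ for a function $V\ge1$, and let
the measures $\Pi(v,\cdot)$ with $V(v)\le5K$ dominate a common nonzero measure.
Then $\Pi$ has an invariant law $\mu$, and there is $\rho<1$ such that
$|\Pi^ng-\mu(g)|\le C\rho^nV$ whenever $|g|\le V$.

Take $V=\cosh$. By \eqref{eq:lyap} with $p=1$ and $c=\frac12$, we have
$\Pi_aV\le2e^{-a/2}V+K$ with $K$ independent of $a$. So the first hypothesis holds
for $a\ge3$. For the second, let $V(v_0)\le5K$. The pair $(Y_1,v_1)$ of the
unstopped process is Gaussian with bounded mean and fixed nondegenerate
covariance, so its density on the unit disk is at least some $2\delta>0$. Given
an endpoint in the disk, $Y$ on $[0,1]$ is a fixed centered Gaussian process plus
a uniformly bounded function. For large $a$ it stays below $a$ with probability
at least $\frac12$. Thus
$\Pi_a(v_0,\cdot)\ge\delta\int_{\rm disk}\Pi_{a-x}(v,\cdot)\,dx\,dv$.

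Fix such an $a$ and \emph{define} $\ell$ as the mean of the invariant law of
$\Pi_a$. It is nonnegative because $v_\tau\ge0$. Put
$h(r,v)=\int v'\,\Pi_r(v,dv')-\ell$, so that $h(0,v)=v-\ell$. Writing
$\Pi_r=\Pi_b\Pi_a^n$ with $0\le b<a$, we obtain
\begin{equation}
|h(r,v)|\le Ce^{-2cr}\cosh v
\label{eq:mix}
\end{equation}
for some $c\in(0,\frac14]$. From now on $w=e^{-cr}\cosh2v$ with this $c$.

\emph{Insensitivity to the drift.} Suppose that
$|\beta_t|\le\min\{c/4,\,\varepsilon(1+r_t)\}$. Let $\phi(t)$ be a function bounded
by $1$ with Lipschitz constant $\varepsilon$. We claim that
\begin{equation}
\big|\E\,\phi(\tau)(v_\tau-\ell)\big|\le C\varepsilon+C(\varepsilon+|\phi(0)|)\,w_0 .
\label{eq:stable}
\end{equation}
To see this, we remove $\beta$ over one unit of time at a time. Let
$H_n=h(r_{n\wedge\tau},v_{n\wedge\tau})$, let $\E_n$ be the expectation given the
past at time $n$, and work on the event $n<\tau$. Put
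$D_t=\exp(-\int_n^t\beta\,dB-\frac12\int_n^t\beta^2dt')$ and
$D=D_{(n+1)\wedge\tau}$. By Girsanov's theorem, the weight $D$ turns this step
into a step with $\beta=0$. The Markov property then gives $\E_n[DH_{n+1}]=H_n$,
that is,
\[
\E_n[H_{n+1}-H_n]=\E_n[(1-D)H_{n+1}].
\]
During the step, $|v|$ and $|r-r_n|$ are at most
$|v_n|+1+2\sup_{[n,n+1]}|B-B_n|$. We use this in \eqref{eq:mix} and in the isometry
$\E_n(1-D)^2=\E_n\int D_t^2\beta_t^2\,dt$, where $\E_nD_t^4\le C$ because $\beta$
is bounded. The result is
\[
(\E_nH_{n+1}^2)^{1/2}\le Ce^{-2cr_n+3|v_n|/2},\qquad
(\E_n(1-D)^2)^{1/2}\le C\varepsilon(1+r_n+|v_n|).
\]
The product is at most $C\varepsilon w_n$, and $\phi$ changes by at most
$\varepsilon$ during the step. So the conditional mean increment of
$\phi(n\wedge\tau)H_n$ is at most $C\varepsilon w_n\ind\{n<\tau\}$ in absolute
value. Summing over $n$ with \eqref{eq:lyap} proves \eqref{eq:stable}, since
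$|H_0|\le Cw_0$ and $\E[|H_n|;n<\tau]\le C\,\E[w_n;n<\tau]\to0$.

The estimates \eqref{eq:goal} follow by applying \eqref{eq:lyap} and
\eqref{eq:stable}, with $\varepsilon=Ck$, to each passage to threshold. A passage
after a reset starts at $r_0$ of order $1/k$, where $w_0$ is negligible, and the
mean number of passages is bounded. Appendix~\ref{app:cutoff} carries out this
summation, including the cutoff of large $|y|$ and $|z|$ in \eqref{eq:beta}.

\subsection{Size of the shift}\label{sub:size}

Again let $\beta=0$, and let the process run without stopping. Then $v$ is an
Ornstein--Uhlenbeck process with transition density
\[
p_t(v,v')=\frac{1}{\sqrt{\pi(1-e^{-2t})}}\exp\Big(-\frac{(v'-e^{-t}v)^2}{1-e^{-2t}}\Big),
\]
and $Y_t=B_t+v_0-v_t$. The running maximum $M_t=\max_{[0,t]}Y$ obeys
$dM=v\,\ind\{Y=M\}\,dt$. Define the density of paths that end at a record,
\[
\kappa_t(v,v')=p_t(v,v')\,\Prob(Y_t=M_t\mid v_0=v,\ v_t=v').
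\]
We evaluate $\int_0^\infty v\,\kappa_t(v,v)\,dv$ in two ways.

\emph{Rotating the loop.} Let $\Lambda$ be the finite measure on closed paths of
duration $t$ obtained by integrating the law of the bridge from $v$ to $v$ against
$p_t(v,v)\,dv$ over $\mathbb R$. Its finite-dimensional densities are cyclic
products of transition densities, so $\Lambda$ is invariant under rotations of
time. Extend each path $v$ periodically, so that $Y_{t'+t}=Y_{t'}+Y_t$. Then
\[
\int_0^tv_{t'}\,\ind\Big\{Y_{t'}=\max_{[t'-t,\,t']}Y\Big\}\,dt'=Y_t^+ ,
\]
where $x^+=\max(x,0)$. Indeed, if $Y_t<0$ the indicator vanishes. Otherwise the
maximum equals $\sup_{(-\infty,t']}Y$. This supremum grows by $Y_t$ in one period,
and the integrand is its derivative almost everywhere. Integrating against
$\Lambda$, and noting that $v\ge0$ at a record, we find
$t\int_0^\infty v\,\kappa_t(v,v)\,dv=\Lambda(Y_t^+)$.

Now $v_t=e^{-t}v_0+\xi$ with $\xi=\int_0^te^{t'-t}dB_{t'}$. The path is closed
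exactly when $\xi=(1-e^{-t})v_0$, and then $Y_t=B_t$. Changing the integration
variable from $v_0$ to $\xi$ removes the conditioning, so
$\Lambda(Y_t^+)=\E B_t^+/(1-e^{-t})$. Therefore
\begin{equation}
\int_0^\infty v\,\kappa_t(v,v)\,dv=\frac1{\sqrt{2\pi t}\,(1-e^{-t})}.
\label{eq:loop}
\end{equation}

\emph{Cutting the loop.} Start at $v>0$ and let $t_0$ be the first zero of the
velocity. Until $t_0$ the displacement increases. A path without a zero thus ends
at a record, and any other path does so exactly when its part after $t_0$ does. By
reflection and the strong Markov property, which also holds for bridges
\cite{FPY},
\[
\kappa_t(v,v)=p_t(v,v)-p_t(v,-v)+\E_v[\kappa_{t-t_0}(0,v);\,t_0<t].
\]
In this subsection a subscript on $\E$ denotes the initial velocity. Multiply by
$v$ and integrate over $v>0$. The terms with $p_t$ are Gaussian integrals, so by
\eqref{eq:loop} the last term contributes
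\begin{equation}
j(t)=\frac1{\sqrt{2\pi t}\,(1-e^{-t})}-\frac{2e^{-t}}{\sqrt\pi\,(1-e^{-2t})^{3/2}} .
\label{eq:j}
\end{equation}
That term is a convolution in time. Let $q=\lambda^2/2$ with small $\lambda>0$,
let $\gamma(v)=\E_ve^{-qt_0}$, and let $\tau_a$ be the first time at which $Y=a$.
The Laplace transform of $j$ is then
\[
\hat\jmath(q)=\int_0^\infty\!\!\int_0^\infty e^{-qt}\gamma(v)\,v\,\kappa_t(0,v)\,dv\,dt
=\E_0\!\int_0^\infty\! e^{-qt}\gamma(v_t)\,dM_t
=\int_0^\infty\!\E_0\big[e^{-q\tau_a}\gamma(v_{\tau_a})\big]\,da .
\]
The Girsanov weight $e^{\lambda B_t-qt}$ changes $\beta=0$ into $\beta=\lambda$,
and $B_{\tau_a}=a+v_{\tau_a}$. Writing $\E_0^\lambda$ for the expectation with
$\beta=\lambda$, we get
\[
\hat\jmath(q)=\int_0^\infty e^{-\lambda a}\,
\E_0^\lambda\big[e^{-\lambda v_{\tau_a}}\gamma(v_{\tau_a})\big]\,da .
\]
Reflection gives $\E_vt_0=\int_0^\infty\Prob(|\xi|<e^{-t}v)\,dt\le\sqrt\pi\,v$.
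Hence $e^{-\lambda v}\gamma(v)=1-\lambda v+O(\lambda^2(1+v^2))$ for $v\ge0$. By
\eqref{eq:lyap} and \eqref{eq:stable}, with $\varepsilon=\lambda$ and $\phi=1$, the
expectation under the integral equals
$1-\lambda\ell+O(\lambda^2+\lambda e^{-ca})$. Consequently
\begin{equation}
\hat\jmath(q)=\frac1\lambda-\ell+O(\lambda).
\label{eq:laplace}
\end{equation}

\emph{The constant.} The Laplace transform of $(2\pi t)^{-1/2}$ is $1/\lambda$, and
\eqref{eq:j} can be written as
\[
j(t)-\frac1{\sqrt{2\pi t}}
=\frac1{\sqrt{2\pi t}}\Big(\frac1{e^t-1}-\frac1t\Big)
+\frac2{\sqrt\pi}\,\frac d{dt}\Big(\frac1{\sqrt{e^{2t}-1}}-\frac1{\sqrt{2t}}\Big).
\]
Both terms are absolutely integrable on $(0,\infty)$. Letting $\lambda\to0$ in
\eqref{eq:laplace} shows that their total integral is $-\ell$. The second term
contributes nothing, because its bracket vanishes at $0$ and at $\infty$. The
first is covered by the classical formula \cite[Sec.~2.7]{Titchmarsh}
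\[
\int_0^\infty t^{x-1}\Big(\frac1{e^t-1}-\frac1t\Big)dt=\Gamma(x)\zeta(x),\qquad0<x<1 .
\]
At $x=\frac12$ it gives
\begin{equation}
\ell=-\frac{\zeta(\frac12)}{\sqrt2}=\frac\alpha2 .
\label{eq:ell}
\end{equation}

\subsection{Effective boundary conditions}\label{sub:result}

It remains to choose $u$ in \eqref{eq:key}. Test functions with compact support in
$\mathbb R\times(0,T)$ give, in the sense of distributions,
\begin{equation}
\partial_sP+\partial_y\big(fP-\tfrac12\eta^2\partial_yP\big)
=\nu\,\big[\delta(y-\tilde R)-\delta(y-\tilde\theta)\big]+O(k^2).
\label{eq:fpe}
\end{equation}
Without the remainder this is the white-noise FPE with absorption at
$\tilde\theta$ and reinsertion at $\tilde R$.

To compare the solutions themselves, consider an observable of density and rate,
\begin{equation}
J=\E\Big[g_0(y_T)+\int_0^Tg(y_s,s)\,ds+\sum_i\psi(s_i)\Big].
\label{eq:J}
\end{equation}
Here $g_0$, $g$, and $\psi$ are independent of $k$, smooth, and bounded together
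with each derivative. The function $g_0$ has compact support in
$(-\infty,\theta)\setminus\{R\}$, and $g$ and $\psi$ vanish for $s\ge T$. Let
$u(y,s)$ be the same expectation, over $[s,T]$, for the displaced white-noise
system started at $(y,s)$. By Appendix~\ref{app:white} it is an admissible test
function, with
\begin{equation}
\A u=-g,\qquad u(\tilde\theta,s)=u(\tilde R,s)+\psi(s),\qquad u(\cdot,T)=g_0 .
\label{eq:backward}
\end{equation}
Equation~\eqref{eq:key} now reads $J=\E u(y_0,0)+O(k^2)$.

If $\ell$ is replaced by $0$ in this argument, the first bound in \eqref{eq:goal}
still limits the error to $O(k)$. For a prepared state we thus have
$\nu=\nu^{(0)}+O(k)$ as distributions, where $\nu^{(0)}$ is the rate of the
undisplaced white-noise system. Expanding the right side of \eqref{eq:fpe} turns
it into
\[
\nu\,\big[\delta(y-R)-\delta(y-\theta)\big]
-k\ell\eta\,\nu^{(0)}\big[\delta'(y-R)-\delta'(y-\theta)\big]+O(k^2).
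\]
A jump of the density contributes $-\frac12\eta^2\delta'$ times its size to the
left side of \eqref{eq:fpe}. Up to $O(k^2)$, the expanded equation is therefore
the weak form of the white-noise FPE for a density $\tilde P$ on $y<\theta$ with
\begin{equation}
\tilde P(\theta,s)=\tilde P(R+,s)-\tilde P(R-,s)=\frac{k\alpha\,\nu^{(0)}(s)}{\eta(s)} .
\label{eq:bc}
\end{equation}

Finally, let $f$ and $\eta$ be independent of time, let the reset be present, and
let $f$ be \emph{confining}, meaning $\liminf_{y\to-\infty}f(y)>0$. Every
stationary state then meets our assumption on the initial state
(Appendix~\ref{app:cutoff}). For smooth $g(y)$, bounded together with each
derivative, put
\[
G_g(x)=\frac2{\eta^2}\int_{-\infty}^xg(y)\exp\Big(-\frac2{\eta^2}\int_y^xf\Big)dy,
\qquad \Delta_g=\int_{\tilde R}^{\tilde\theta}G_g(x)\,dx .
\]
The function $U(y)=\int_y^{\tilde\theta}G_g$ solves $\A U=-g$. Its derivative is
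bounded, and the equation bounds its higher derivatives polynomially. Insert
$u=\chi(s)U(y)$ into \eqref{eq:key}, with $\chi$ smooth, supported in $(0,T)$, and
of integral one. The term with $\chi'$ vanishes by stationarity, leaving
$\E g(y)=\nu\Delta_g+O(k^2)$. Since $\Delta_1$ is bounded away from zero,
\begin{equation}
\nu=\frac1{\Delta_1}+O(k^2),\qquad \E g(y)=\frac{\Delta_g}{\Delta_1}+O(k^2).
\label{eq:stationary}
\end{equation}
By It\^o's formula, the displaced white-noise system obeys the same relations
without remainder.

We have arrived at the reduction of Ref.~\cite{SDH} in the following form.

\medskip
\noindent\textbf{Theorem.} \emph{Under the assumptions at the start of
Sec.~\ref{sec:reduction}, displace threshold and reset of the white-noise system
by $k\eta(s)\alpha/2$, where $\alpha=\sqrt2\,|\zeta(\frac12)|$.}
\begin{enumerate}
\item[(i)] \emph{The marginal law and the escape rate of \eqref{eq:model} satisfy
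the FPE \eqref{eq:fpe} of this system up to $O(k^2)$, in the sense of
distributions.}
\item[(ii)] \emph{For a prepared initial state, every observable \eqref{eq:J}
differs by $O(k^2)$ from its value in this system started at the same $y_0$. In
(i) the displacement may then be replaced by the time-dependent boundary
conditions \eqref{eq:bc}.}
\item[(iii)] \emph{For a time-independent confining system with reset, every
stationary state satisfies \eqref{eq:stationary}.}
\end{enumerate}

For $\eta=1$ these are the shift and the boundary conditions of Ref.~\cite{SDH}.
For modulated noise the shift is $k\alpha/2$ in the coordinate $y/\eta$ used in
Appendix~B of that paper. In the coordinate $y$ it follows the modulation.

\section{LIF neuron}\label{sec:lif}

The LIF neuron with synaptic filtering obeys
\[
\tau_m\dot V=-V+I+\mu(t),\qquad \tau_s\dot I=-I+\sigma(t)\sqrt{\tau_m}\,\xi(t),
\]
where $t$ is now physical time and $\xi$ is unit white noise. With
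$k^2=\tau_s/\tau_m$ and a reference amplitude $\sigma_0$, the variables
$s=t/\tau_m$, $y=V/\sigma_0$, and $z=kI/\sigma_0$ satisfy \eqref{eq:model} with
$f=-y+\mu/\sigma_0$ and $\eta=\sigma/\sigma_0$. The assumptions on $f$ and $\eta$
hold if $\mu$ and $\sigma>0$ are smooth and periodic, with a period independent of
$k$. For a prepared initial state, smooth time averages of the firing rate over a
finite interval are therefore given, up to $O(\tau_s/\tau_m)$, by the white-noise
neuron whose threshold $V_\theta$ and reset $V_R$ are raised by
$\sigma(t)\frac\alpha2\sqrt{\tau_s/\tau_m}$. For constant input,
\eqref{eq:stationary} gives the stationary rate in physical units,
\[
\frac1{\tau_m\nu}=\sqrt\pi\int_{(V_R-\mu)/\sigma+k\alpha/2}^{(V_\theta-\mu)/\sigma+k\alpha/2}
e^{x^2}(1+\operatorname{erf}x)\,dx+O(k^2).
\]
This is the formula of Refs.~\cite{FB,SDH}, with the order of the error proved.

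\section{Discussion}

Earlier derivations determine the whole boundary layer as an eigenfunction series
and then extract one coefficient from it. The present proof uses only that the
escape velocity forgets its past, and it obtains the mean of this velocity from
the loop identity \eqref{eq:loop}. No eigenfunctions, completeness theorem,
complex factorization, or matching are involved. The single estimate
\eqref{eq:stable} handles the drift, the time dependence, and the noise
modulation, and it also supplies the limit \eqref{eq:laplace}. The reset needs no
layer of its own, because the particle carries the same $z$ from $\theta$ to $R$.

The loop identity also shows where $\zeta(\frac12)$ comes from. Expand the right
side of \eqref{eq:loop} in powers of $e^{-t}$. For $n\ge1$ the $n$th term has time
integral $1/\sqrt{2n}$, which is the decay length of the $n$th mode in the
half-range expansion.

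The half-range expansion remains the tool for the profile inside the layer, which
our argument does not give. Our error bounds concern fixed smooth observables,
and are neither pointwise bounds on the density nor uniform in frequencies that
grow as $k\to0$. They hold for each fixed modulation. We have not estimated the
derivative of the remainder with respect to the modulation amplitude, which an
error bound for the application to the transfer function in Ref.~\cite{SDH} would
require.

\appendix

\section{Large values and repeated resets}\label{app:cutoff}

\emph{Moments.} Let $Z_s=\int_0^sz\,ds'/k$ and $X_s=\int_0^s\eta\,dW$. Integrating
the equation for $z$ gives $k^2Z'=X+kz_0-Z$, so
\begin{equation}
\sup_{[0,s]}|Z|\le k|z_0|+\sup_{[0,s]}|X| .
\label{eq:Z}
\end{equation}
If $y_s<\min(R,y_0)$, no reset has occurred since the last visit to that level.
Hence
\[
\theta\ge y_s\ge\min(R,y_0)-C\int_0^s(1+|y|)\,ds'-2\sup_{[0,s]}|Z| .
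\]
By Gronwall's lemma, $\sup_{[0,T]}|y|$ has an exponential tail, uniformly in $k$.
The identity $(\theta-R)N=y_0-y_T+\int_0^Tf\,ds+Z_T$ then bounds all moments of
$N$. On each interval of length $k^2$ the supremum of $|z|$ has a uniform Gaussian
tail, so $\Prob(\sup_{[0,T]}|z|\ge x)\le Ck^{-2}e^{-x^2/C}$.

\emph{Proof of \eqref{eq:goal}.} Put $L=\log(1/k)$. Let $S$ be the minimum of $T$
and the first time at which $|y|\ge L^2$ or $|z|\ge L$. By the tail bounds,
$\Prob(S<T)$ is smaller than every power of $k$. Before $S$, the functions $f$ and
$F$ and the first derivatives of $F$ are bounded by a power $L^m$. In particular
$|F|\le C+L^m(\theta-y)\le C(1+r)$. For small $k$, Eq.~\eqref{eq:beta} and the
definition of $v$ then give
\[
|\beta|\le\min\{c/4,\,Ck(1+r)\},\qquad |v|\le CL .
\]
Extend $\varphi$ by zero beyond $T$. Consider the passages that begin before $S$.
If one of them is unfinished at $S$, complete it with $\beta=0$. Conditionally on
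the past at its beginning, each of these passages satisfies \eqref{eq:lyap} and
\eqref{eq:stable}, with $\varepsilon=Ck$ and with $\phi$ a fixed multiple of
$\varphi$ read in fast time.

A passage that follows a reset has $w_0\le k^{-C}e^{-1/(Ck)}\le k$. The first
passage has $\E[w_0;S>0]\le C$, which suffices if $\varphi(0)=0$. Otherwise the
state is prepared, and
\[
\E[w_0;S>0]\le C\,\E\,e^{-c(\theta-y_0)/(k\eta(0))}\le Ck .
\]
The mean number of passages is at most $1+\E N\le C$. Summing proves
\eqref{eq:goal} for the modified passages.

If $S=T$, the modification only adds a nonnegative term to the first sum in
\eqref{eq:goal} and zero to the second. If $S<T$, the added term has conditional
absolute mean at most $k^{-C}$, by \eqref{eq:lyap}. The true escapes after $S$
contribute at most $CN(1+\sup|z|)^3$. Since $\Prob(S<T)$ is smaller than every
power of $k$, H\"older's inequality shows that both corrections are $O(k)$.

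\emph{Stationary states.} Here $z$ is the stationary Ornstein--Uhlenbeck process,
which is Gaussian and reversible. Choose $y_*\le R$ and $b>0$ with $f\ge b$ below
$y_*$, and extend the process to negative times. If $y_0<y_*$, there was a last
earlier visit to $y_*$. Otherwise $y_{-s}\le y_0-bs+o(s)$ would tend to $-\infty$,
which stationarity excludes. Therefore
\[
y_*-y_0\le\sup_{s\ge0}\Big(\Big|\int_{-s}^0\frac zk\,ds'\Big|-bs\Big).
\]
By reversibility and \eqref{eq:Z}, the right side is stochastically bounded by
$k|z_0|+\sup_{s\ge0}(\eta|W_s|-bs)$. This has an exponential tail, uniformly in
$k$, as required.

\section{Regularity of the white-noise solution}\label{app:white}

We use the local Schauder theory \cite[Chap.~IV]{LSU}. A bounded solution of a
uniformly parabolic equation with smooth coefficients and source is smooth in the
interior, and up to any flat part of the boundary on which its data are smooth.
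On a smaller cylinder, each derivative is bounded in terms of the supremum of the
solution and finitely many derivatives of the coefficients and data on a larger
one.

In the coordinate $x=y-k\ell\eta(s)$ the boundaries are fixed at $\theta$ and $R$.
The drift becomes $f(x+k\ell\eta,s)-k\ell\eta'$, which obeys the same bounds as $f$
for $x\le\theta$, uniformly in $k$. After each reset, the next escape takes at
least a fixed time with probability at least $\frac12$. The mean number of escapes
is therefore bounded, and so is the function $u$ defined after \eqref{eq:J}. By
the strong Markov property, $u$ solves $\A u=-g$ for $x<\theta$ with the boundary
and terminal data in \eqref{eq:backward}.

Near $R$ and $\theta$ the terminal data vanish, so there $u$ extends by zero to a
solution for $s>T$. The reset is an interior point for the backward equation, so
$u$ is smooth near $x=R$. The boundary data at $x=\theta$ are then smooth, and
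hence $u$ is smooth up to the threshold. All these bounds are uniform in $k$. For
large $|x|$, apply the interior estimate on cylinders of radius $|x|^{-m}$,
rescaled to unit size. If $m$ is large, the rescaled drift has the required number
of bounded derivatives. This bounds each derivative of $u$ by a power of $|x|$.

\end{document}
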